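\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Dimension-free error bounds for rank constrained problems
with a prescribed diagonal and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

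\begin{document}
\maketitle

\begin{abstract}
We study rank constrained problems in which the diagonal and the eigenvalues of a
real symmetric or complex Hermitian matrix are both restricted. The main result is a
stable form of the Schur--Horn theorem: if a nonincreasing vector $\nu$ majorizes the
spectrum $\lambda(X)$, then some matrix with spectrum $\nu$ and the same diagonal as $X$
lies within Frobenius distance $12\sqrt{(\nu_1-\nu_n)\|\lambda(X)-\nu\|_1}$ of $X$.
Consequently, if $0\preceq X\preceq\gamma\Id$ and ${\rm tr}(X)\le\kappa\gamma$, the rank of
$X$ can be reduced to at most $\kappa$, keeping the diagonal and the eigenvalue bounds, by a
change of norm at most $17(\gamma\sum_{i>\kappa}\lambda_i(X))^{1/2}$. Both estimates are
optimal up to the numerical constants. We also obtain a global error bound when the
prescribed diagonal is constant or the prescribed spectrum takes two values.
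The applications are an exact square root penalty for Lipschitz objectives with a
dimension-free threshold, a semidefinite program that gives the distance to the
projections with a prescribed diagonal within a factor $18$, and a linear bound for the
Paulsen problem with arbitrary admissible norms and with errors measured in $\ell_1$.

\medskip\noindent
{\bf AMS Subject Classifications: 90C26, 90C22, 15A42, 42C15}
\end{abstract}

\section{Introduction}\label{sec1}

Let $\K$ be $\mathbb{R}$ or $\mathbb{C}$, and let $\Hn$ be the space of $n\times n$
self-adjoint matrices over $\K$, with the trace inner product and the Frobenius norm.
For an integer $1\le\kappa\le n$, a compact set $\Omega$ of positive semidefinite
matrices and a Lipschitz function $f$, consider the problem
\begin{equation}\label{prob}
 \min\big\{f(X)\ |\ {\rm rank}(X)\le\kappa,\ X\in\Omega\big\}.
\end{equation}
We write $\F$ for its feasible set. The penalty approach of Gao and Sun \cite{GS}
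measures the infeasibility of $X\in\Omega$ by the concave function
\[
 s_\kappa(X):=\sum_{i=\kappa+1}^n\lambda_i(X).
\]
Its justification depends on an error bound, that is, an estimate of $\dist(X,\F)$ in
terms of $s_\kappa(X)$.

\medskip

Bi and Pan \cite{BP} proved that $\dist(X,\F)\le c\,s_\kappa(X)$ when $\Omega$ is the set
of density matrices or the set of correlation matrices, with $c=1+2n$ in the latter case.
They proved the analogous bound for norm balls and deduced exactness of the penalty.
Further cases are treated in \cite{QPL}. For general affine constraints, the H\"olderian
bound of \cite{CSZ} has an exponent that depends on the dimensions. The three bounds in
\cite{BP} come from truncating the spectrum and then normalizing. This does not work for
an intersection of two of these sets, such as
\begin{equation}\label{Omega}
 \Omega=\big\{X\in\Hn\ |\ 0\preceq X\preceq\gamma\Id,\ \diag(X)=d\big\},
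\end{equation}
because restoring the diagonal moves the eigenvalues and restoring the eigenvalues moves
the diagonal. Sets of this kind occur in signal design \cite{TDHS}. For $d=\one$ and
$\gamma=n/\kappa$, the set $\F$ consists of the Gram matrices of unit norm tight frames.

\medskip

The Schur--Horn theorem \cite{Horn} tells when a spectrum and a diagonal are compatible,
but it does not locate a matrix that has both. Chen and Li \cite{CL} obtained
perturbation estimates of square root order with constants depending on the matrix.
Uniform estimates have been studied mainly for equal norm tight frames, where the question
is the Paulsen problem \cite{CC}. For $n$ vectors in $\K^\kappa$ that satisfy the two frame
conditions with relative error $\varepsilon$, the squared distance to an exact frame was
bounded by $O(\varepsilon\kappa^{13/2})$ in \cite{KLLR} and by $O(\varepsilon\kappa^2)$ in
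\cite{HM}. The optimal order $\varepsilon\kappa$ is obtained in \cite{Ram} under
restrictions on the parameters and, as far as we know, has been announced in general by
Lau and Ramachandran. It follows from our results, but we claim no priority for that
special case.

\medskip

In this paper we prove an estimate with an absolute constant for every diagonal and every
target spectrum that majorizes the given one (Theorem \ref{thm-main}). For the set
\eqref{Omega} with $\sum_id_i\le\kappa\gamma$, it gives
\[
 \dist(X,\F)\le17\sqrt{\gamma\,s_\kappa(X)}\qquad{\rm for\ all}\ X\in\Omega.
\]
The exponent $1/2$ cannot be increased, so the Lipschitzian bounds of \cite{BP} do not
pass to intersections. We then derive a global bound when the diagonal is constant or the
target spectrum takes two values (Theorem \ref{thm-global}). For correlation matrices,
this reduces the error bound for any constraint on the eigenvalues to a question about
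vectors. Section \ref{sec3} gives applications to exact penalties, convex relaxation and
frames.

\medskip

Perturbing a frame and then rescaling it is the strategy of \cite{KLLR,HM}, and the
rescaling goes back to Barthe \cite{Barthe}. Our analysis uses relative entropy. We perturb
the flag of eigenvectors by a Gaussian matrix, with variances chosen so that the expected
squared minors encode the required diagonal. The cost of the rescaling is then controlled
by the difference between $\log\E|\det|^2$ and $\E\log|\det|^2$. Barvinok's comparison of
these quantities \cite{Barvinok} loses a constant for each row. Lemma \ref{lem-det} loses
only a constant times the mean degree of the determinant in the noise, and in our
construction the weighted sum of the mean degrees is half the $\ell_1$ distance between
the two spectra.

\medskip

The following notation is used throughout.
\begin{itemize}
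\item $\lambda(X)$ is the nonincreasing vector of eigenvalues of $X$. The spectral and
 nuclear norms are $\|X\|$ and $\|X\|_*$. The vector $\diag(X)$ is the diagonal of $X$, and
 $\Diag(x)$ is the diagonal matrix with diagonal $x$. Projections are orthogonal.
\item $[j]=\{1,\dots,j\}$, $\one_S$ is the indicator vector of $S\subseteq[n]$, and
 $\one=\one_{[n]}$. The submatrix of $V$ with rows $S$ is $V_S$, and the one with rows $S$
 and columns $I$ is $V_{S,I}$.
\item $x\prec\nu$ means that $\nu$ majorizes $x$. For nonincreasing $\nu$ we put
 $w(\nu)=\nu_1-\nu_n$ and $\M(\nu,d)=\{Y\in\Hn\ |\ \lambda(Y)=\nu,\ \diag(Y)=d\}$.
\item For probability measures $\mu,\pi$ on the subsets of $[n]$, we put
 $\overline{\mu}=\sum_S\mu(S)\one_S$ and $\KL(\pi\|\mu)=\sum_S\pi(S)\log(\pi(S)/\mu(S))$.
 For $\theta\in\mathbb{R}^n$, $\mu^\theta$ is the probability measure proportional to
 $\mu(S)\exp\langle\theta,\one_S\rangle$.
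\end{itemize}

\section{H\"olderian type error bounds}\label{sec2}

We begin with three lemmas. The first is a weighted form of the information projection
\cite{Csiszar}, and the second collects facts on determinantal measures \cite{Lyons}.

\begin{lemma}\label{lem-tilt}
Let $c_j>0$, and let $\mu_j,\pi_j$ be finitely many probability measures on the subsets of
$[n]$ with $D:=\sum_jc_j\KL(\pi_j\|\mu_j)<\infty$. Then there is a sequence
$\{\theta_r\}\subseteq\mathbb{R}^n$ such that
\[
 \sum_jc_j\overline{\mu_j^{\theta_r}}\ \to\ \sum_jc_j\overline{\pi_j}
 \qquad{\rm and}\qquad \sum_jc_j\KL(\mu_j^{\theta_r}\|\mu_j)\le D\ \ {\rm for\ all}\ r.
\]
\end{lemma}
\begin{proof}
Put $g(\theta)=\sum_jc_j\big[\log\sum_S\mu_j(S)\exp\langle\theta,\one_S\rangle
-\langle\theta,\overline{\pi_j}\rangle\big]$. Then $g(0)=0$, and $g\ge-D$ by Jensen's
inequality for the measures $\pi_j$. Let $\theta_r$ minimize
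$g(\theta)+\|\theta\|_2^2/(2r)$. We have $\|\theta_r\|_2^2\le2rD$, so
$\nabla g(\theta_r)=-\theta_r/r\to0$. This is the first assertion. The second follows from
\[
 \sum_jc_j\KL(\mu_j^{\theta_r}\|\mu_j)
 =\langle\theta_r,\nabla g(\theta_r)\rangle-g(\theta_r)\le D.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-dpp}
Let $V\in\K^{n\times j}$ have rank $j$, let $Q$ be the projection onto its range, and put
$\mu_V(S)=|\det V_S|^2/\det(V^*V)$ for $|S|=j$. Then $\mu_V$ is a probability measure and
$\overline{\mu_V}=\diag(Q)$. The matrix $V^\theta=\Diag(\exp(\theta/2))V$ and the
projection $Q^\theta$ onto its range satisfy
\[
 \mu_{V^\theta}=\mu_V^\theta,\qquad \|Q^\theta-Q\|_F^2\le2\KL(\mu_V^\theta\|\mu_V).
\]
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula,
$\det(V^*\Diag(\exp\theta)V)=\sum_S|\det V_S|^2\exp\langle\theta,\one_S\rangle$.
Hence $\mu_V$ has mass one and $\mu_{V^\theta}=\mu_V^\theta$. Taking logarithmic
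derivatives at $\theta=0$ gives $\overline{\mu_V}=\diag(Q)$. Let $\phi_1,\dots,\phi_j$ be
the principal angles between the two ranges. The Cauchy--Binet formula and Jensen's
inequality give
\[
 \prod_a\cos\phi_a=\sum_S\sqrt{\mu_V(S)\mu_V^\theta(S)}
 \ge\exp\big(-\tfrac12\KL(\mu_V^\theta\|\mu_V)\big).
\]
Finally, $\|Q^\theta-Q\|_F^2=2\sum_a\sin^2\phi_a\le-2\sum_a\log\cos^2\phi_a$.
\end{proof}

The next lemma is what makes our constants independent of the dimensions. A standard
Gaussian matrix has independent centered Gaussian entries with $\E|g|^2=1$, which are
circularly symmetric in the complex case.

\begin{lemma}\label{lem-det}
Let $M\in\mathbb{C}^{k\times k}$, $L\in\mathbb{C}^{k\times p}$ and
$R\in\mathbb{C}^{q\times k}$, and let $G$ be a standard complex Gaussian $p\times q$
matrix. Put $Z(x)=\E|\det(M+\sqrt{x}\,LGR)|^2$. If $Z(1)>0$, then
\[
 \E\log|\det(M+LGR)|^2\ \ge\ \log Z(1)-16\,\frac{Z'(1)}{Z(1)}.
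\]
\end{lemma}
\begin{proof}
Homogeneous polynomials in $G$ of different degrees are orthogonal. Thus $Z$ is a
polynomial whose coefficients are continuous in $M,L,R$. The matrix $LGR$ has the law of
$(LL^*)^{1/2}G'(R^*R)^{1/2}$ with a standard $k\times k$ matrix $G'$, so we may take $L,R$
square and positive semidefinite. It suffices to treat invertible $L,R$. Indeed, we can add
$\epsilon\,\Id$ to both and let $\epsilon\downarrow0$, since the left side is upper
semicontinuous by Fatou's lemma. Factoring out $L,R$ and using a singular value
decomposition, we reduce to $L=R=\Id$ and $M=\Diag(b)$ with $b\ge0$.

Put $h(t)=\prod_a(b_a^2+t)$ and $\varphi(t)=th'(t)/h(t)=\sum_at/(b_a^2+t)$. Expansion in
the principal minors of $G$ gives
\[
 Z(x)=\sum_{I\subseteq[k]}|I|!\,x^{|I|}\prod_{a\notin I}b_a^2
     =\int_0^\infty {\rm e}^{-t}h(xt)\,dt.
\]
Let $T$ have density ${\rm e}^{-t}h(t)/Z(1)$ on $(0,\infty)$, and put $\tau=\E T$ and
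$N=Z'(1)/Z(1)$. Differentiation and integration by parts give $N=\E\varphi(T)=\tau-1$.
Since $1/h$ is convex, $1/Z(1)=\E[1/h(T)]\ge1/h(\tau)$. The density of $T$ is log-concave,
and a real random variable with a log-concave density is at least its mean with
probability at least $1/{\rm e}$ \cite[Lemma 5.4]{LV}. As $\varphi$ is nonnegative and
nondecreasing, we obtain
\begin{equation}\label{annealed}
 Z(1)\le h(\tau),\qquad \varphi(\tau)\le{\rm e}N.
\end{equation}

Let $I=\{a\ |\ b_a^2<\tau\}$ and $m=|I|$. For a polynomial in $\zeta$, the average of its
log-modulus over $|\zeta|=1$ is at least its log-modulus at $0$. Multiplying the columns of
$G$ outside $I$ by such a $\zeta$ preserves the law of $G$. Likewise, the law of
$|\det(\zeta M_{I,I}+G_{I,I})|$ does not depend on $\zeta$. Therefore
\begin{align*}
 \E\log|\det(M+G)|^2
 &\ge\sum_{a\notin I}\log b_a^2+\E\log|\det(M_{I,I}+G_{I,I})|^2\\
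 &\ge\sum_{a\notin I}\log b_a^2+\E\log|\det G_{I,I}|^2.
\end{align*}
By Gram--Schmidt orthogonalization, $|\det G_{I,I}|^2$ is a product of variables
$\Gamma_1,\dots,\Gamma_m$, where $\Gamma_l$ is distributed as a sum of $l$ independent
standard exponential variables. Concavity of the logarithm gives
$\E\log\Gamma_l\ge\log l+\E\log\Gamma_1\ge\log l-1$. Hence
$\E\log|\det G_{I,I}|^2\ge m\log m-2m$. With \eqref{annealed}, this yields
\[
 \log Z(1)-\E\log|\det(M+G)|^2
 \le\sum_{a\notin I}\log\Big(1+\frac{\tau}{b_a^2}\Big)+(2+\log2)m+m\log\frac{\tau}{m},
\]
where the last term is $0$ if $m=0$. If $m\ge1$, that term is at most $\tau-m\le N$.
The number $2\tau/(b_a^2+\tau)$ is at least $\tau/b_a^2$ for $a\notin I$ and at least $1$
for $a\in I$. The right side is therefore at most $2(2+\log2)\varphi(\tau)+N\le16N$.
\end{proof}

\subsection{Local error bounds}\label{sec21}

For nonincreasing vectors $\lambda\prec\nu$, put $c_j=\nu_j-\nu_{j+1}$ for $1\le j<n$, and
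\begin{gather*}
 \cA=\{a\ |\ \nu_a>\lambda_a\},\qquad \cB=\{b\ |\ \nu_b<\lambda_b\},\\
 \mathcal{I}_j=\big\{I\subseteq[n]\ \big|\ |I|=j,\ [j]\setminus I\subseteq\cA,\
 I\setminus[j]\subseteq\cB\big\}.
\end{gather*}
Sums over $j$ run over the indices with $c_j>0$. We have
$\nu=\nu_n\one+\sum_jc_j\one_{[j]}$. The following lemma obtains $\lambda$ from this
formula by exchanging elements of $\cA$ for elements of $\cB$.

\begin{lemma}\label{lem-flow}
There are probability measures $\rho_j$ on $\mathcal{I}_j$ such that
$\lambda=\nu_n\one+\sum_jc_j\overline{\rho_j}$.
\end{lemma}
\begin{proof}
Let $s=\frac12\|\lambda-\nu\|_1$. Form a network with a source, a sink, a node for each
$a\in\cA$ and each $b\in\cB$, and a separate node for each level $j$. The arc from the
source to $a$ has capacity $\nu_a-\lambda_a$, and the arc from $b$ to the sink has capacity
$\lambda_b-\nu_b$. There are arcs of capacity $c_j$ from $a$ to level $j$ if $a\le j$, and
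from level $j$ to $b$ if $b>j$.

Consider a cut. Let $\cA'$ be the part of $\cA$ on the source side and $\cB'$ the part of
$\cB$ on the sink side. The capacity of the cut is at least
\[
 \sum_{a\in\cA\setminus\cA'}(\nu_a-\lambda_a)+\sum_{b\in\cB\setminus\cB'}(\lambda_b-\nu_b)
 +\sum_jc_j\min\big(|\cA'\cap[j]|,\,|\cB'\setminus[j]|\big).
\]
By monotonicity, there is $k\in[n]$ such that the minimum equals its first argument for
$j<k$ and its second for $j\ge k$. The last sum is then
$\sum_{a\in\cA'}(\nu_a-\nu_k)_++\sum_{b\in\cB'}(\nu_k-\nu_b)_+$. Put
$\psi(x)=(x-\nu_k)_+$. Each $a\in\cA$ contributes at least $\psi(\nu_a)-\psi(\lambda_a)$,
and each $b\in\cB$ contributes at least $\lambda_b-\nu_b+\psi(\nu_b)-\psi(\lambda_b)$.
The capacity is thus at least $s+\sum_i\psi(\nu_i)-\sum_i\psi(\lambda_i)$, which is at
least $s$ because $\psi$ is convex and $\lambda\prec\nu$.

By the max-flow min-cut theorem, some flow saturates all arcs at the source and the sink.
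Let $c_jx^j_a$ and $c_jy^j_b$ be its values on the arcs entering and leaving level $j$,
and extend $x^j,y^j$ by zero. The vector $\one_{[j]}-x^j+y^j$ belongs to $[0,1]^n$ and has
sum $j$. It equals $1$ on $[j]\setminus\cA$ and vanishes outside $[j]\cup\cB$. It is
therefore a convex combination of the $\one_I$ with $I\in\mathcal{I}_j$, and the
coefficients define $\rho_j$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let $X\in\Hn$, and let $\nu\in\mathbb{R}^n$ be nonincreasing with $\lambda(X)\prec\nu$.
Then there is $Y\in\Hn$ with $\lambda(Y)=\nu$, $\diag(Y)=\diag(X)$ and
\begin{equation}\label{main}
 \|X-Y\|_F\le12\sqrt{w(\nu)\,\|\lambda(X)-\nu\|_1}.
\end{equation}
\end{theorem}
\begin{proof}
Write $X=U\Diag(\lambda)U^*$ with $\lambda=\lambda(X)$ and $U$ unitary over $\K$. We may
assume $\lambda\ne\nu$. Let $P_j$ be the projection onto the span of the first $j$ columns
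of $U$, and put
\[
 A=U\Diag(\nu)U^*=\nu_n\Id+\sum_jc_jP_j.
\]

\noindent{\bf Step 1: the variances.}
Given positive numbers $\alpha_a$ $(a\in\cA)$ and $\beta_b$ $(b\in\cB)$, define for
$I\in\mathcal{I}_j$
\[
 m_j(I)=|I\setminus[j]|,\qquad
 z_j(I)=m_j(I)!\prod_{a\in[j]\setminus I}\alpha_a\prod_{b\in I\setminus[j]}\beta_b .
\]
Put $Z_j(x)=\sum_{I\in\mathcal{I}_j}z_j(I)x^{m_j(I)}$, $\omega_j(I)=z_j(I)/Z_j(1)$, and
\[
 \lambda'=\nu_n\one+\sum_jc_j\overline{\omega_j},\qquad
 \Phi(x)=\sum_jc_j\log Z_j(x),\qquad s=\Phi'(1).
\]
Since $Z_j'(1)/Z_j(1)$ is the mean number of elements removed from $[j]$ under $\omega_j$,
we have $s=\sum_{a\in\cA}(\nu_a-\lambda'_a)$. In Steps 2--4 we prove that, for every choice
of $\alpha$ and $\beta$,
\begin{equation}\label{claim}
 \dist\big(A,\M(\nu,d')\big)^2\le220\,w(\nu)\,s,
 \qquad{\rm where}\ \ d'=\diag(U\Diag(\lambda')U^*).
\end{equation}

This implies the theorem. Apply Lemma \ref{lem-tilt} to the measures $\mu_j$ on
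$\mathcal{I}_j$ proportional to $m_j(I)!$, with the $\rho_j$ of Lemma \ref{lem-flow} in
the role of $\pi_j$. For $\alpha_a=\exp(-\theta_a)$ and $\beta_b=\exp(\theta_b)$ we have
$\omega_j=\mu_j^\theta$. Hence there is a sequence of choices along which
$\lambda'\to\lambda$, $d'\to\diag(X)$ and $s\to\frac12\|\lambda-\nu\|_1$. The matrices with
spectrum $\nu$ form a compact set, so \eqref{claim} gives $Y\in\M(\nu,\diag(X))$ with
$\|A-Y\|_F^2\le110\,w(\nu)\|\lambda-\nu\|_1$. Also,
$\|X-A\|_F^2=\|\lambda-\nu\|_2^2\le w(\nu)\|\lambda-\nu\|_1$. Since $1+\sqrt{110}<12$,
inequality \eqref{main} follows.

We will need the estimate
\begin{equation}\label{concave}
 \Phi(x)\le\Phi(1)+(x-1)s\qquad{\rm for}\ x>0.
\end{equation}
To prove it, write $Z_j(x)=\sum_mk_mx^m/m!$. Then $k_m$ is the product of
$m!\,e_m((\alpha_a)_{a\le j})$ and $m!\,e_m((\beta_b)_{b>j})$, where $e_m$ is the
elementary symmetric polynomial. By Newton's inequalities, $k_{m+1}/k_m$ is nonincreasing
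on the interval of indices where $k_m>0$. Now $Z_j'(x)/Z_j(x)$ is the mean of
$k_{m+1}/k_m$ under the weights $k_mx^m/(m!Z_j(x))$. Its derivative with respect to
$\log x$ is the covariance of $m$ and $k_{m+1}/k_m$, which is nonpositive. Thus $\Phi$ is
concave, and \eqref{concave} holds.

\medskip
\noindent{\bf Step 2: a random flag.}
For $G\in\mathbb{C}^{\cB\times\cA}$, let $K$ be the $n\times n$ matrix with
$K_{ba}=\sqrt{\alpha_a\beta_b}\,G_{ba}$ on $\cB\times\cA$ and zeros elsewhere. Let $K_j$
be its submatrix with rows $b>j$ and columns $a\le j$, and put
\[
 V_j=U\begin{pmatrix}\Id\\ K_j\end{pmatrix}\in\mathbb{C}^{n\times j},\qquad
 f_{j,S}(G)=\det (V_j)_S\quad(|S|=j).
\]
The range of $V_j$ is the span of the first $j$ columns of $U(\Id+K)$. Indeed, $\cA$ and
$\cB$ are disjoint, so for $b\in\cB$ the $b$th column of $\Id+K$ is a coordinate vector.
These columns can be used to clear the entries $K_{ba}$ with $a,b\le j$. In particular,
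the ranges of the $V_j$ are nested. The Cauchy--Binet formula gives
\[
 f_{j,S}(G)=\sum_{I\in\mathcal{I}_j}\pm\det U_{S,I}\,\det K_{I\setminus[j],\,[j]\setminus I},
 \qquad \sum_S|f_{j,S}(G)|^2=\det(\Id+K_j^*K_j).
\]

Suppose the entries of $G$ are independent and centered, with $\E|G_{ba}|^2=x$. Distinct
multilinear monomials in these entries are orthogonal, and hence
\begin{gather}
 \E|f_{j,S}(G)|^2=Z_{j,S}(x):=\sum_{I\in\mathcal{I}_j}|\det U_{S,I}|^2z_j(I)x^{m_j(I)},
 \nonumber\\
 \E\det(\Id+yK_j^*K_j)=Z_j(xy)\qquad(y>0).\label{Edet}
\end{gather}
Note that $\sum_SZ_{j,S}=Z_j$. Define $\pi_j(S)=Z_{j,S}(1)/Z_j(1)$. This probability
measure is the mixture, with weights $\omega_j(I)$, of the determinantal measures of the
matrices $U_{[n],I}$. By Lemma \ref{lem-dpp}, the $i$th entry of $\overline{\pi_j}$ is
$\sum_a|U_{ia}|^2(\overline{\omega_j})_a$. Therefore
\begin{equation}\label{marginal}
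 \nu_n\one+\sum_jc_j\overline{\pi_j}=d'.
\end{equation}

\noindent{\bf Step 3: the entropy estimate.}
Put
\[
 H(G)=\sum_jc_j\sum_{S:\,\pi_j(S)>0}\pi_j(S)\log\frac{|f_{j,S}(G)|^2}{\pi_j(S)}.
\]
Let $G_1,G_2$ be independent standard real Gaussian matrices. For $\zeta\in\mathbb{C}$,
put $G(\zeta)=(G_1+\zeta G_2)/\sqrt2$ and $u(\zeta)=\E H(G(\zeta))$. The matrix
$G(\mathrm{i})$ is standard complex Gaussian, and each $f_{j,S}$ has the form considered
in Lemma \ref{lem-det}. Thus
\begin{equation}\label{complex}
 u(\mathrm{i})\ge\sum_jc_j\sum_{S:\,\pi_j(S)>0}\pi_j(S)
 \Big[\log Z_j(1)-16\frac{Z_{j,S}'(1)}{Z_{j,S}(1)}\Big]=\Phi(1)-16s.
\end{equation}
We claim that there is $\zeta$ with $|\zeta|\le\sqrt3$ such that $G(\zeta)$ has entries in
$\K$ and
\begin{equation}\label{field}
 u(\zeta)\ge\Phi(1)-50s.
\end{equation}
For $\K=\mathbb{C}$, take $\zeta=\mathrm{i}$.

Let $\K=\mathbb{R}$. For fixed $G_1,G_2$, the function $H(G(\zeta))$ is a constant plus a
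positive combination of log-moduli of polynomials in $\zeta$. On compact sets it is bounded
above by an integrable function of $(G_1,G_2)$. Hence $u$ is subharmonic, by Fatou's lemma
and Fubini's theorem. Jensen's inequality gives $H(G)\le\sum_jc_j\log\det(\Id+K_j^*K_j)$.
For $|\zeta|\le\sqrt3$, the entries of $G(\zeta)$ have variance
$(1+|\zeta|^2)/2\le2$. So \eqref{Edet} and \eqref{concave} give
\[
 u(\zeta)\le\Phi(2)\le\Phi(1)+s\qquad{\rm for}\ |\zeta|\le\sqrt3.
\]
In the upper half-disc of radius $\sqrt3$, the harmonic measure of the diameter is
$2\vartheta/\pi-1$, where $\vartheta$ is the angle that the diameter subtends at the point.
At $\mathrm{i}$ we have $\vartheta=2\pi/3$, and the harmonic measure is $1/3$. The maximum
principle now yields
\[
 u(\mathrm{i})\le\tfrac13\max_{\zeta\in[-\sqrt3,\sqrt3]}u(\zeta)+\tfrac23(\Phi(1)+s),
\]
the maximum being attained by upper semicontinuity. Together with \eqref{complex}, this
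proves \eqref{field} for a real $\zeta$.

\medskip
\noindent{\bf Step 4: rescaling.}
Take $G=G(\zeta)$ with $\zeta$ as in \eqref{field}. Let $Q_j$ be the projection onto the
range of $V_j$. If $\sigma_l$ are the singular values of $K_j$, then
$\frac12\|Q_j-P_j\|_F^2=\sum_l\sigma_l^2/(1+\sigma_l^2)$. For $t\ge0$ we have
$\log(1+t)+t/(1+t)\le\log(1+3t)$, because $y\le\log(1+2y)$ on $[0,1]$. Consequently,
\[
 \Xi:=\sum_jc_j\Big[\KL(\pi_j\|\mu_{V_j})+\tfrac12\|Q_j-P_j\|_F^2\Big]
 \le\sum_jc_j\log\det(\Id+3K_j^*K_j)-H(G).
\]
By Jensen's inequality, \eqref{Edet}, \eqref{field} and \eqref{concave},
\[
 \E\,\Xi\le\Phi(6)-\Phi(1)+50s\le55s.
\]
Fix a realization with $\Xi\le55s$, and apply Lemma \ref{lem-tilt} to $\mu_{V_j}$ and
$\pi_j$. With the notation of Lemma \ref{lem-dpp}, put
$Y_r=\nu_n\Id+\sum_jc_jQ_j^{\theta_r}$. The same scaling is applied at every level, so the
projections $Q_j^{\theta_r}$ are nested. Thus $Y_r\in\Hn$ has spectrum $\nu$.
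By \eqref{marginal}, $\diag(Y_r)\to d'$. Moreover, Lemmas \ref{lem-tilt} and
\ref{lem-dpp} give
\[
 \sum_jc_j\|Q_j^{\theta_r}-P_j\|_F^2
 \le2\sum_jc_j\big(\|Q_j^{\theta_r}-Q_j\|_F^2+\|Q_j-P_j\|_F^2\big)\le4\Xi\le220s.
\]
Since $\sum_jc_j=w(\nu)$, the Cauchy--Schwarz inequality shows that
$\|Y_r-A\|_F^2\le220\,w(\nu)s$. Any accumulation point of $\{Y_r\}$ proves \eqref{claim}.
\end{proof}

For the rank constraint, we move the tail of the spectrum into its first $\kappa$ entries.

\begin{theorem}\label{thm-rank}
Let $\Omega$ be given by \eqref{Omega}, with $\sum_id_i\le\kappa\gamma$. Then
\begin{equation}\label{rank}
 \dist(X,\F)\le17\sqrt{\gamma\,s_\kappa(X)}\qquad{\rm for\ all}\ X\in\Omega.
\end{equation}
\end{theorem}
\begin{proof}
Let $\lambda=\lambda(X)$. By continuity, there is $\tau\in[0,\gamma]$ with
$\sum_{a\le\kappa}\max(\lambda_a,\tau)=\sum_id_i$. Put $\nu_a=\max(\lambda_a,\tau)$ for
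$a\le\kappa$ and $\nu_a=0$ otherwise. Then $\lambda\prec\nu$, $w(\nu)\le\gamma$,
$\|\lambda-\nu\|_1=2s_\kappa(X)$ and $\M(\nu,d)\subseteq\F$. Apply Theorem \ref{thm-main}
and use $12\sqrt2<17$.
\end{proof}

The assumption on $d$ is necessary for $\F$ to be nonempty. In particular, \eqref{rank}
requires no constraint qualification.

\begin{remark}\label{rem-sharp}
{\bf (a)} Let $n=2k$, $\nu=\one_{[k]}$ and $X=\Diag((1-t)\nu+t(\one-\nu))$ with
$0<t\le1/2$. Every $Y\in\M(\nu,\diag(X))$ satisfies
\[
 \|Y-X\|_F^2=\|Y\|_F^2-\|X\|_F^2=(1-t)\|\lambda(X)-\nu\|_1.
\]
So the constant $12$ in \eqref{main} cannot be replaced by a number below $1$.

\medskip\noindent
{\bf (b)} The square root in \eqref{rank} is needed even for a fixed set of correlation
matrices. Take $\K=\mathbb{R}$, $n=4$, $\kappa=\gamma=2$ and $d=\one$. Put
$a_\pm=(1,\pm1,0,0)^*/\sqrt2$ and $b_\pm=(0,0,1,\pm1)^*/\sqrt2$. For $0<t\le1/4$, let
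\[
 v=\sqrt{1-t}\,a_++\sqrt t\,b_-,\qquad X_t=2\big(vv^*+(1-t)b_+b_+^*+t\,a_-a_-^*\big).
\]
Then $X_t\in\Omega$, $s_2(X_t)=2t$, and $(X_t)_{12}=(X_t)_{34}=1-2t$. For $Y\in\F$, the
matrix $Y-\Id$ is symmetric and orthogonal. In the basis $(a_+,a_-,b_+,b_-)$ its diagonal
blocks are $\Diag(Y_{12},-Y_{12})$ and $\Diag(Y_{34},-Y_{34})$. Let $N$ be its upper right
block.

If $Y_{12}+Y_{34}\ne0$, the equation $(Y-\Id)^2=\Id$ forces $N_{11}=N_{22}=0$ and
$|N_{12}|=|N_{21}|$. The corresponding off-diagonal entries for $X_t$ are
$2\sqrt{t(1-t)}$ and $0$, so $\|X_t-Y\|_F^2\ge4t(1-t)$. If $Y_{12}+Y_{34}=0$, then
$\|X_t-Y\|_F^2\ge4(1-2t)^2\ge4t(1-t)$. Hence
\[
 \dist(X_t,\F)^2\ge(1-t)\,\gamma\,s_2(X_t).
\]
By \cite[Theorem 2.1]{BP}, the calmness condition of that paper fails for this $\Omega$,
although it holds for the ball and for the correlation matrices separately.
\end{remark}

\subsection{Global error bounds}\label{sec22}

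We now allow errors in the diagonal and drop the majorization assumption on $X$. The first
step is to correct the diagonal inside the convex set $\{X\ |\ \lambda(X)\prec\nu\}$.

\begin{lemma}\label{lem-reset}
Let $P$ be a projection with diagonal $p$, and let $r,t\in[0,1]^n$ satisfy $r_it_i=0$ for
all $i$. Put
\[
 T=\Diag\big(\sqrt{\one-r-t}\,\big),\qquad R=TPT+\Diag(t),\qquad
 \eta=\sum_i\big(r_ip_i+t_i(1-p_i)\big).
\]
Then $0\preceq R\preceq\Id$, $R_{ii}=p_i-r_ip_i+t_i(1-p_i)$, and both $\|P-R\|_F^2$ and
$\langle P,P-R\rangle$ are at most $3\eta$.
\end{lemma}
\begin{proof}
We have $0\preceq R\preceq T^2+\Diag(t)\preceq\Id$, and the formula for $R_{ii}$ is
immediate. Put $h=r+t$. Then $0\le1-T_{ii}T_{ll}\le\min(1,h_i+h_l)$ and
$\sum_{l\ne i}|P_{il}|^2=p_i(1-p_i)$. In either quantity, the off-diagonal entries
therefore contribute at most $2\sum_ih_ip_i(1-p_i)\le2\eta$. The diagonal entries
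contribute at most $\sum_i|p_i-R_{ii}|\le\eta$.
\end{proof}

\begin{lemma}\label{lem-diag}
Let $\lambda(A)=\nu$ and $d\prec\nu$. Suppose that $d$ is constant or that $\nu$ takes at
most two values. Put $w=w(\nu)$ and $\delta(X)=\|\diag(X)-d\|_1$. Then there is $X\in\Hn$
with
\[
 \diag(X)=d,\quad \lambda(X)\prec\nu,\quad \|\lambda(X)-\nu\|_1\le7\delta(A),\quad
 \|X-A\|_F\le2\sqrt{3w\delta(A)}.
\]
\end{lemma}
\begin{proof}
We may assume $w>0$, and we distinguish two cases.

\medskip\noindent
{\bf Case 1:} $\nu$ takes two values. Write $A=\nu_n\Id+wP$ with $P$ a projection of rank
$j$ and diagonal $p$. The vector $q=(d-\nu_n\one)/w$ belongs to $[0,1]^n$ and has sum $j$.
Apply Lemma \ref{lem-reset} with $r_i=(p_i-q_i)_+/p_i$ and $t_i=(q_i-p_i)_+/(1-p_i)$,
where $0/0=0$. Then $\diag(R)=q$ and $\eta=\delta(A)/w$. The matrix $X=\nu_n\Id+wR$ has
diagonal $d$ and satisfies $\lambda(X)\prec\nu$ and $\|X-A\|_F^2\le3w\delta(A)$.
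By Ky Fan's maximum principle,
\[
 \|\lambda(X)-\nu\|_1=2w\Big(j-\sum_{a\le j}\lambda_a(R)\Big)
 \le2w\langle P,P-R\rangle\le6\delta(A).
\]

\noindent
{\bf Case 2:} $d$ is constant. Let $X$ minimize $\delta$ over the set of matrices satisfying
\begin{equation}\label{region}
\begin{gathered}
 \lambda(X)\prec\nu,\qquad \|\lambda(X)-\nu\|_1+7\delta(X)\le7\delta(A),\\
 \|X-A\|_F+2\sqrt{3w\delta(X)}\le2\sqrt{3w\delta(A)}.
\end{gathered}
\end{equation}
This set is compact and contains $A$. It suffices to show that $\delta:=\delta(X)$ is
zero, so suppose that $\delta>0$.

Write $X=\lambda_n(X)\Id+\sum_jc_jP_j$, where now
$c_j=\lambda_j(X)-\lambda_{j+1}(X)>0$ and $P_j$ is a spectral projection of $X$ of rank
$j$. Put $p^j=\diag(P_j)$ and $\epsilon_i=|X_{ii}-d_i|$. Let $J_+$ and $J_-$ be the sets of
indices where $X_{ii}-d_i$ is positive and negative. The $\epsilon_i$ sum to $\delta/2$ on
each of them. For $i\in J_+$ and $l\in J_-$,
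\[
 m_{il}:=\sum_jc_jp^j_i(1-p^j_l)\ge\sum_jc_j(p^j_i-p^j_l)=X_{ii}-X_{ll}
 =\epsilon_i+\epsilon_l.
\]
Hence the numbers
\[
 r^j_i=\sum_{l\in J_-}\frac{2\epsilon_i\epsilon_l(1-p^j_l)}{\delta\,m_{il}}\quad(i\in J_+),
 \qquad
 t^j_l=\sum_{i\in J_+}\frac{2\epsilon_i\epsilon_l\,p^j_i}{\delta\,m_{il}}\quad(l\in J_-)
\]
belong to $[0,1]$. Extend them by zero, and let $R_j,\eta_j$ be given by Lemma
\ref{lem-reset}. Put $D_j=R_j-P_j$ and $D=\sum_jc_jD_j$. Direct substitution gives
\[
 {\rm tr}(R_j)=j,\qquad \diag(D)=d-\diag(X),\qquad \sum_jc_j\eta_j=\delta.
\]
Thus $\|D\|_F^2\le3w\delta$ by the Cauchy--Schwarz inequality. The sum of the $k$ largest
eigenvalues of $R_j$ is at most $\min(j,k)$, so $\lambda(X+D)\prec\lambda(X)$. For
$0<\tau\le1$, it follows that $\lambda(X+\tau D)\prec\nu$ and
$\delta(X+\tau D)=(1-\tau)\delta$.

Let $\Pi$ be the map that keeps only the diagonal blocks with respect to the eigenspaces of
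$X$. It does not increase the nuclear norm, and
\[
 \Pi(D_j)=\Pi\big(P_jD_jP_j+(\Id-P_j)D_j(\Id-P_j)\big).
\]
The two summands on the right are negative and positive semidefinite, respectively. Each
has nuclear norm $\langle P_j,P_j-R_j\rangle\le3\eta_j$. Hence $\|\Pi(D)\|_*\le6\delta$.
There is a skew-adjoint $B$ with $D-\Pi(D)=BX-XB$, and then
\[
 X+\tau D={\rm e}^{\tau B}\big(X+\tau\Pi(D)\big){\rm e}^{-\tau B}+O(\tau^2).
\]
The Lidskii--Mirsky inequality $\|\lambda(M)-\lambda(M')\|_1\le\|M-M'\|_*$ \cite{Bhatia}
now gives
\[
 \|\lambda(X+\tau D)-\lambda(X)\|_1\le6\tau\delta+O(\tau^2).
\]
Since also $\tau+2\sqrt{1-\tau}\le2$, the matrix $X+\tau D$ satisfies \eqref{region} for
small $\tau>0$. This contradicts the choice of $X$.
\end{proof}

\begin{theorem}\label{thm-global}
Let $\nu$ be nonincreasing and $d\prec\nu$. Suppose that $d$ is constant or that $\nu$
takes at most two values. Then, for every $X\in\Hn$,
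\[
 \dist\big(X,\M(\nu,d)\big)\le\|\lambda(X)-\nu\|_2
 +36\sqrt{w(\nu)\big(\|\lambda(X)-\nu\|_1+\|\diag(X)-d\|_1\big)}.
\]
\end{theorem}
\begin{proof}
Write $X=U\Diag(\lambda(X))U^*$ and put $A=U\Diag(\nu)U^*$. Then
$\|X-A\|_F=\|\lambda(X)-\nu\|_2$ and
\[
 \delta(A)\le\|X-A\|_*+\|\diag(X)-d\|_1=\|\lambda(X)-\nu\|_1+\|\diag(X)-d\|_1.
\]
Apply Lemma \ref{lem-diag} to $A$, and Theorem \ref{thm-main} to the resulting matrix.
This gives $\dist(A,\M(\nu,d))\le(2\sqrt3+12\sqrt7)\sqrt{w(\nu)\delta(A)}$, and
$2\sqrt3+12\sqrt7<36$.
\end{proof}

The case of a constant diagonal covers correlation matrices under any constraint on the
eigenvalues, whether convex or not.

\begin{proposition}\label{prop-corr}
Let $\Lambda\subseteq\mathbb{R}^n$ be closed and
$\Omega=\{X\succeq0\ |\ \diag(X)=\one,\ \lambda(X)\in\Lambda\}$.
\begin{description}
\item[(a)] Let $\nu\in\Lambda$ be nonnegative and nonincreasing, with sum $n$ and at most
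 $\kappa$ nonzero entries. Then, for every $X\in\Omega$,
 \[
  \dist(X,\F)\le37\sqrt{\max(\|X\|,\nu_1)\,\|\lambda(X)-\nu\|_1}.
 \]
\item[(b)] Suppose that $\Lambda=\{x\ |\ g(x)\le\gamma\}$, where $g$ is the symmetric gauge
 of a unitarily invariant norm, and that
 $g(\frac n\kappa\one_{[\kappa]})\le(1-\sigma)\gamma$ for some $\sigma\in(0,1)$. Then, for
 every $X\in\Omega$,
 \[
  \dist(X,\F)\le74\sqrt{(\|X\|+n/\kappa)\,s_\kappa(X)/\sigma}.
 \]
\end{description}
\end{proposition}
\begin{proof}
Put $\lambda=\lambda(X)$. Part (a) follows from Theorem \ref{thm-global}, since
$\one\prec\nu$, $\M(\nu,\one)\subseteq\F$ and
$\|\lambda-\nu\|_2^2\le\max(\lambda_1,\nu_1)\|\lambda-\nu\|_1$.

For (b), let $s=s_\kappa(X)$ and let $\widehat\lambda$ be $\lambda$ with its last
$n-\kappa$ entries replaced by zero. Put
\[
 t=\min\Big(1,\frac{s}{\sigma n}\Big),\qquad \xi=t+(1-t)\frac sn,\qquad
 \nu=(1-t)\widehat\lambda+\xi\,\frac n\kappa\one_{[\kappa]}.
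\]
The vector $\nu$ has sum $n$. If $t=1$, then $\nu\in\Lambda$ by assumption. Otherwise,
$g(\nu)\le\gamma\,[1-t+(t+s/n)(1-\sigma)]\le\gamma$. Finally,
$\nu_1\le\lambda_1+n/\kappa$ and $\|\lambda-\nu\|_1\le2s+2tn\le4s/\sigma$. Now apply (a).
\end{proof}

\section{Applications of error bounds}\label{sec3}

We apply these bounds to penalty formulations of \eqref{prob}, to a semidefinite
relaxation, and to frames.

\subsection{Exact penalty for problem \eqref{prob}}

The passage from an error bound to a penalty theorem is standard; compare
\cite[Theorem 3.1]{BP}. Here it gives a threshold that does not involve $n$ or $\kappa$.

\begin{theorem}\label{thm-penalty}
Let $\Omega$ in \eqref{Omega} be nonempty, with $\sum_id_i\le\kappa\gamma$. Let $f$ have
Lipschitz constant $L$ on $\Omega$, let $f^*$ be the optimal value of \eqref{prob}, and put
$c=17\sqrt\gamma$.
\begin{description}
\item[(a)] If $\rho>cL$, the global minimizers of $f+\rho\sqrt{s_\kappa}$ on $\Omega$ are
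 exactly the global solutions of \eqref{prob}.
\item[(b)] For any $\rho>0$, each global minimizer $X_\rho$ of $f+\rho s_\kappa$ on
 $\Omega$ satisfies
 \[
  f^*-\frac{c^2L^2}{4\rho}\le f(X_\rho)+\rho s_\kappa(X_\rho)\le f^*,\qquad
  \dist(X_\rho,\F)\le\frac{c^2L}{\rho}.
 \]
\end{description}
\end{theorem}
\begin{proof}
Theorem \ref{thm-rank} gives $f(X)\ge f^*-cL\sqrt{s_\kappa(X)}$ on $\Omega$. If $\rho>cL$,
then $f+\rho\sqrt{s_\kappa}$ exceeds $f^*$ outside $\F$ and equals $f$ on $\F$. This proves
(a). For (b), put $s=s_\kappa(X_\rho)$. Then
\[
 f^*-cL\sqrt s+\rho s\le f(X_\rho)+\rho s\le f^*.
\]
The left side is at least $f^*-c^2L^2/(4\rho)$. The same inequalities give
$\sqrt s\le cL/\rho$, and \eqref{rank} finishes the proof.
\end{proof}

The penalty in (a) is still concave on $\Omega$. The linear penalty in (b) need not be
exact for any $\rho$. This is shown by Remark \ref{rem-sharp}(b) with $f=-\dist(\cdot,\F)$.

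\subsection{Error bound for a convex relaxation}

When $\sum_id_i=\kappa\gamma$, the set $\F$ consists of the matrices $\gamma P$ with
diagonal $d$, where $P$ is a projection of rank $\kappa$. One semidefinite program
determines the distance from any matrix to this set up to an absolute factor.

\begin{theorem}\label{thm-sdp}
Let $\Omega$ in \eqref{Omega} be nonempty, with $\sum_id_i=\kappa\gamma$. For $C\in\Hn$,
define $\Delta\ge0$ by
\[
 \Delta^2=\min_{X\in\Omega}\big\{\|C\|_F^2-2\langle C,X\rangle+\kappa\gamma^2\big\}.
\]
Then $\Delta\le\dist(C,\F)\le18\Delta$.
\end{theorem}
\begin{proof}
For $X\in\Omega$ with eigenvalues $\lambda_i$, the objective equals
$\|C-X\|_F^2+\sum_i\lambda_i(\gamma-\lambda_i)$. It is therefore nonnegative and agrees
with $\|C-X\|_F^2$ on $\F$, which gives the lower bound. Let $X$ be a minimizer and
$s=s_\kappa(X)$. Since $\sum_{i\le\kappa}(\gamma-\lambda_i)=s$,
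\[
 \sum_i\lambda_i(\gamma-\lambda_i)\ge\lambda_\kappa s+(\gamma-\lambda_\kappa)s=\gamma s.
\]
By Theorem \ref{thm-rank} and the Cauchy--Schwarz inequality,
\[
 \dist(C,\F)\le\|C-X\|_F+17\sqrt{\gamma s}\le\sqrt{290}\,\Delta\le18\Delta.\qedhere
\]
\end{proof}

\subsection{Error bound for tight frames}

The rows of $W\in\K^{n\times\kappa}$ form a Parseval frame if $W^*W=\Id$. Their squared
norms then belong to $[0,1]$ and sum to $\kappa$.

\begin{theorem}\label{thm-frame}
Let $d\in[0,1]^n$ have sum $\kappa$. For every $V\in\K^{n\times\kappa}$, there is
$W\in\K^{n\times\kappa}$ with $W^*W=\Id$, $\diag(WW^*)=d$ and
\[
 \|V-W\|_F^2\le37^2\big(\|V^*V-\Id\|_*+\|\diag(VV^*)-d\|_1\big).
\]
\end{theorem}
\begin{proof}
Let $r$ be the sum in parentheses. Write $V=V_0S^{1/2}$ with $S=V^*V$ and $V_0^*V_0=\Id$.
Then $\|V-V_0\|_F^2=\|S^{1/2}-\Id\|_F^2\le r$. The projection $P=V_0V_0^*$ satisfies
$\|VV^*-P\|_*=\|S-\Id\|_*$, so $\|\diag(P)-d\|_1\le r$. Theorem \ref{thm-global} with
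$\nu=\one_{[\kappa]}$ gives a projection $Y$ of rank $\kappa$ with diagonal $d$ and
$\|P-Y\|_F\le36\sqrt r$. Choose an orthonormal basis $W$ of its range such that
$V_0^*W\succeq0$. In terms of the principal angles between the two ranges,
\[
 \|V_0-W\|_F^2=2\sum_a(1-\cos\phi_a)\le2\sum_a\sin^2\phi_a=\|P-Y\|_F^2.
\]
The triangle inequality completes the proof.
\end{proof}

In the Paulsen problem, $d=(\kappa/n)\one$, $\|V^*V-\Id\|\le\varepsilon$ and
$|(VV^*)_{ii}-d_i|\le\varepsilon d_i$ for all $i$. Theorem \ref{thm-frame} then gives
$\|V-W\|_F^2\le2738\,\varepsilon\kappa$ for all $n\ge\kappa$ and over both fields. The
theorem itself allows unequal norms and requires no control of the individual errors.

\section{Conclusions}

We have shown that the spectrum of a self-adjoint matrix can be replaced by any majorizing
spectrum, with the diagonal unchanged, at a Frobenius cost given by a dimension-free square
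root estimate. This yields an error bound of optimal order for rank constrained matrices
with a prescribed diagonal in a spectral norm ball, where the Lipschitzian bound can fail.
It also yields an exact penalty and a constant factor relaxation bound.

\medskip

Two questions remain. Theorem \ref{thm-main} holds for all diagonals, but we have proved
the global bound only for constant diagonals and for spectra with two values. We do not
know whether it holds for all $d\prec\nu$. We also do not know whether the product
$w(\nu)\|\lambda(X)-\nu\|_1$ in \eqref{main} can be replaced, up to an absolute constant,
by the smaller quantity $\|\nu\|_2^2-\|\lambda(X)\|_2^2$. Such an estimate would extend
Theorem \ref{thm-sdp} to every prescribed spectrum.

\end{document}
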